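\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bg}{\boldsymbol{g}}

\title{A Short Convergence Proof for Asynchronous Stochastic Frank-Wolfe\\ over Nuclear-norm Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuo, Lei, Dimakis and Caramanis bound the expected error of asynchronous Stochastic Frank-Wolfe (SFW-asyn) by $4(3\tau+1)LD^2/(k+2)$, where $\tau$ is the delay tolerance. We derive this bound from two elementary estimates and a telescoping sum, with no descent lemma and no induction on a guessed rate. The argument also shows that the statement needs a correction. If batch sizes follow the master's counter, the bound holds for every $k$. If they follow the worker's stale counter, as in the published pseudocode, it holds for $k\ge\tau^2$, and for every $k$ under a condition that the original proof uses tacitly. A scalar example shows that it can otherwise fail throughout $\tau<k\le\tau^2/50$.
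\end{abstract}

\section{Introduction}

Many low-rank learning tasks take the form
\begin{equation}\label{eq:problem}
\min_{\|\bX\|_*\le\theta} F(\bX)=\frac1N\sum_{i=1}^N f_i(\bX),
\end{equation}
with $F$ convex and $L$-smooth and $\bX\in\mathbb{R}^{D_1\times D_2}$. The Frank-Wolfe method \citep{fw} suits this constraint because a linear function attains its minimum over the nuclear-norm ball at a rank-one matrix. The SFW-asyn algorithm of \citet{zhuo} lets workers compute such matrices from stale mini-batch gradients and send each one as a pair of vectors.

Let $D$ be the diameter of the ball, $G^2$ a bound on the gradient variance, and $\tau\ge1$ the delay tolerance. The main result of \citet[Theorem 1]{zhuo} concerns a run of $T>2\tau$ iterations with step sizes and batch sizes
\begin{equation}\label{eq:params}
\eta_i=\frac{2}{i+1},\qquad m_i=\frac{G^2(i+1)^2}{\tau^2L^2D^2}.
\end{equation}
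It asserts that $h_k=F(\bX_k)-F^*$ satisfies
\begin{equation}\label{eq:target}
\E[h_k]\le\frac{4(3\tau+1)LD^2}{k+2}.\tag{$\star$}
\end{equation}
The original proof starts from the descent lemma, that is, the quadratic upper bound on a smooth function. It then carries three errors, due to curvature, staleness and sampling, through an induction. This leaves two questions:

\textit{(1) Is there a direct argument in which curvature and staleness are a single error?}

\textit{(2) What happens in the first $2\tau$ iterations, where the original inductive step does not apply?}

\subsection*{Our contributions.}

We answer the first question by linearizing $F$ at the iterate that an update \emph{produces}. Seen from there, even a fresh gradient is one step old, so curvature costs just one more unit of delay. The whole argument is contained in displays \eqref{eq:step}--\eqref{eq:sum}, and it uses no result from the literature.

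For the second question, we show that the early iterations can contribute an error of order $\tau^3LD^2/k^2$, and no more. Thus \eqref{eq:target} is false as printed for some $k>2\tau$ (Theorem~\ref{thm:lower}). Theorem~\ref{thm:main} gives it, with the original constant, in every case that the original induction establishes, and also for all $k\ge\tau^2$ with no added hypothesis. A lower limit on the first few batch sizes restores it for all $k$.

The same computation yields both constant-batch theorems of \citet{zhuo}.

\subsection*{Related work.}

We know of no other proof of the theorem of \citet{zhuo}. Two lines of work are close to ours.

{\bf Frank-Wolfe with noise and delays.}
The original analysis extends that of \citet{hazan} for the synchronous method, and we treat sampling noise in the same way. \citet{wang} view delayed block updates as approximate linear minimizations. They discard updates whose delay exceeds $k/2$, which excludes the schedule in our counterexample. \citet[Appendix B.3]{harks} treats bounded delays for variational inequalities, estimating the drift separately for $k<2\tau$ and $k\ge2\tau$.

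{\bf Linearizing at the new iterate.}
This idea is not ours. It underlies the method of \citet{ns} and the anytime online-to-batch conversion of \citet{cutkosky}. \citet[Lemma 1, Theorems 2 and 5]{dn} use it, and the comparison point $\bY$ below, for a family of deterministic methods that includes Frank-Wolfe. \citet{mp} use it for an optimistic Frank-Wolfe variant. The closest treatment of delays is that of \citet[Section 3.1]{aviv}. They combine the conversion with the $O(\tau D/k)$ drift of weighted averages, and bound the error through the regret of an online learner. What we add is the observation that these ideas apply to SFW-asyn directly, with no learner or regret bound, together with the explicit constants and the analysis of the early iterations.

\section{Preliminary}

\subsection{Frank-Wolfe method}

Write $\Omega$ for the feasible set of \eqref{eq:problem}. Starting from $\bX_0\in\Omega$, update $j\ge1$ takes a gradient estimate $\bg_j$ and sets
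\begin{equation}\label{eq:fw}
\bU_j\in\argmin_{\bU\in\Omega}\langle\bg_j,\bU\rangle,\qquad
\bX_j=(1-\eta_j)\bX_{j-1}+\eta_j\bU_j .
\end{equation}
We always take $\eta_j=2/(j+1)$. With $A_j=j(j+1)/2$, we have $A_j\eta_j=j$ and $A_j(1-\eta_j)=A_{j-1}$, so
\begin{equation}\label{eq:avg}
A_j\bX_j=A_{j-1}\bX_{j-1}+j\,\bU_j .
\end{equation}

\subsection{Computational Model}

In SFW-asyn \citep[Algorithm 3]{zhuo}, the $j$th accepted update comes from a worker that holds an earlier iterate $\bX_{s_j}$. That worker draws a fresh uniform batch $S_j$ of size $b_j$, with or without replacement. The master rejects any update with delay above $\tau$. Hence the iterates follow \eqref{eq:fw} with
\begin{equation}\label{eq:model}
\bg_j=\frac1{b_j}\sum_{i\in S_j}\nabla f_i(\bX_{s_j}),\qquad
s_j\ge0,\qquad 1\le j-s_j\le\tau+1 .
\end{equation}
The size $b_j$ is determined by $j$ and $s_j$. Sending rank-one factors in place of matrices does not change the iterates. We keep the independence hypothesis of the original paper.

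\begin{assumption}\label{as:indep}
The delays are independent of the workers' sampling.
\end{assumption}

\subsection{Notation}

Inner products and unmarked norms are Frobenius. We fix a minimizer $\bX^*$ of \eqref{eq:problem}, with value $F^*$. Smoothness means that $\nabla F$ is $L$-Lipschitz on $\Omega$. The constants $L,D,G$ are positive, and $\E_i\|\nabla f_i(\bX)-\nabla F(\bX)\|^2\le G^2$ on $\Omega$. (The original paper misprints the direction of this last inequality, but uses it as written here.)

\section{Methodology}\label{sec:method}

The usual analysis compares $\bg_j$ with $\nabla F(\bX_{j-1})$, and then needs the descent lemma to pass from $\bX_{j-1}$ to $\bX_j$. We compare $\bg_j$ with $\nabla F(\bX_j)$. Convexity alone then gives
\[
h_j\le(1-\eta_j)h_{j-1}+\eta_jD\,\|\nabla F(\bX_j)-\bg_j\| .
\]
Smoothness enters only in bounding this gradient error. Multiplying by $A_j$ makes the recursion telescope, and the constant can be read off from the sum.

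It remains to say which term of the sequence $(m_i)$ an update uses. With sizes rounded up to integers, there are two conventions:
\[
\text{\emph{master indexing:}}\quad b_j\ge m_j,\qquad\qquad
\text{\emph{worker indexing:}}\quad b_j\ge m_{s_j}.
\]
The first reads $m_j$ as the batch size of iteration $j$. A worker holding $\bX_s$ can ensure it by drawing at least $m_{s+\tau+1}$ samples. The second is the rule in the original pseudocode and proof. We handle both at once through the ratios
\[
\rho_j=\E\sqrt{m_j/b_j}.
\]
As we will see, \eqref{eq:target} holds whenever the average of $\rho_1,\dots,\rho_k$ is at most $4$.

\section{Theoretical Analysis}

Throughout this section $F$ is convex and $L$-smooth on $\Omega$, and Assumption~\ref{as:indep} is in force. We begin with growing batches and then turn to a fixed batch size. No relation between $\tau$ and the length of the run is needed.

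\begin{theorem}\label{thm:main}
\textbf{(Convergence rate of SFW-asyn).} Run SFW-asyn with delay tolerance $\tau\ge1$ and the parameters \eqref{eq:params}.
\begin{enumerate}
\item[(a)] If $b_j\ge m_j/16$ for all $j$, and in particular under master indexing, then \eqref{eq:target} holds for every $k\ge1$.
\item[(b)] Under worker indexing, every $k\ge1$ satisfies
\begin{equation}\label{eq:worker}
\E[h_k]\le\Big(8\tau+4+\frac{4\tau^3}{k}\Big)\frac{LD^2}{k+2}.
\end{equation}
In particular, \eqref{eq:target} holds for every $k\ge\tau^2$.
\item[(c)] Under worker indexing, if \eqref{eq:target} holds at $k=2\tau$, then it holds for every $k\ge2\tau$. If $\nabla F(\bX^*)=0$, then it holds for every $k\ge1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Part (c) contains what the original induction establishes. Its step at index $k$ requires $\tau<k/2$, so it needs the bound at $k=2\tau$ as a starting point. The base case offered there replaces $\langle\nabla F(\bX^*),\bX_1-\bX^*\rangle$ by the upper bound $0$, whereas optimality makes this quantity nonnegative. As $\Omega$ has nonempty interior, that replacement is valid at all feasible points only when $\nabla F(\bX^*)=0$.

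The next result shows that no proof can close this gap.

\begin{theorem}\label{thm:lower}
\textbf{(The extra term is necessary).} For each $\tau\ge2$ there are a scalar instance of \eqref{eq:problem} and a deterministic schedule of $\tau+1$ workers such that SFW-asyn with $b_j=m_{s_j}$ satisfies
\[
\E[h_k]\ge\frac{\tau^3LD^2}{4k(k+1)}\qquad\text{for all }k>\tau .
\]
On this instance \eqref{eq:target} fails whenever $\tau<k\le\tau^2/50$.
\end{theorem}

The instance is given in Appendix~\ref{app:lower}. It matches the last term of \eqref{eq:worker} within a factor of $16$, and the threshold $\tau^2$ within a factor of $50$. Taking $k=T=2\tau+1$ and letting $\tau$ grow shows that no larger absolute constant would rescue \eqref{eq:target}.

The algorithm, however, is easy to repair: keep worker indexing, but never draw fewer than $G^2/(L^2D^2)$ samples. This affects only batches with $s_j<\tau-1$, and it is automatic when $G\le LD$. By \eqref{eq:model},
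\[
\sqrt{m_j/b_j}\le\frac{j+1}{\max\{s_j+1,\tau\}}\le1+\frac{\tau+1}{\tau}\le3,
\]
so part (a) gives \eqref{eq:target} for every $k$.

\subsection{Constant Batch Size}

With a fixed batch size, sampling leaves a residual error that does not depend on $k$.

\begin{theorem}\label{thm:const}
\textbf{(Convergence to a neighborhood of the optimum).} Let $\tau\ge0$ and $\eta_j=2/(j+1)$. If $b_j\ge b>0$ for all $j$, then for every $k\ge1$,
\[
\E[h_k]\le\frac{4(\tau+1)LD^2}{k+2}+\frac{GD}{\sqrt b}.
\]
\end{theorem}

See Appendix~\ref{app:const} for the proof. For $\tau=0$ and $b=G^2c^2/(L^2D^2)$, this is Theorem 3 of \citet{zhuo}. For $\tau\ge1$ and $b=G^2c^2/(\tau^2L^2D^2)$, it implies their Theorem 4, since $4(\tau+1)\le2(4\tau+1)$. Table~\ref{tab:compare} compares the two analyses.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{\citet{zhuo}} & \textbf{This paper}\\ \hline
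Use of smoothness & descent lemma, Lipschitz bound & Lipschitz bound\\ \hline
Errors per step & curvature, staleness, sampling & staleness, sampling\\ \hline
Solving the recursion & one induction per theorem & a telescoping sum\\ \hline
Range of the step & $k>2\tau$ & $k\ge1$\\ \hline
\end{tabular}
\caption{Ingredients of the two analyses of SFW-asyn.}
\label{tab:compare}
\end{table}

\section{Conclusion}

Once the gradient error is measured at the new iterate, curvature becomes one step of staleness and the rate of SFW-asyn follows by summation. The sum also exposes the cost of the small batches drawn at the start. Under the published batch rule, this cost can postpone the bound \eqref{eq:target} for order $\tau^2$ iterations, and no longer.

\appendix

\section{Analysis at the New Iterate}\label{app:proofs}

Fix an update $j\ge1$, and write $s=s_j$.

\paragraph{One step.}
Let $\bY=(1-\eta_j)\bX_{j-1}+\eta_j\bX^*\in\Omega$, so that $\bX_j-\bY=\eta_j(\bU_j-\bX^*)$. Then
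\begin{equation}\label{eq:step}
\begin{aligned}
h_j-(1-\eta_j)h_{j-1}
&\le F(\bX_j)-F(\bY)\\
&\le\eta_j\langle\nabla F(\bX_j),\bU_j-\bX^*\rangle
\le\eta_jD\,\|\nabla F(\bX_j)-\bg_j\|.
\end{aligned}
\end{equation}
The first two inequalities are convexity. The third uses $\langle\bg_j,\bU_j-\bX^*\rangle\le0$, from \eqref{eq:fw}, and Cauchy--Schwarz.

\paragraph{The gradient error.}
By \eqref{eq:avg} and $j-s\le\tau+1$,
\begin{equation}\label{eq:drift}
\|\nabla F(\bX_j)-\nabla F(\bX_s)\|\le L\|\bX_j-\bX_s\|
=\frac{L}{A_j}\Big\|\sum_{i=s+1}^{j}i\,(\bU_i-\bX_s)\Big\|
\le\frac{2(\tau+1)LD}{j+1}.
\end{equation}
Given the delays and $\bX_s$, the batch $S_j$ is still uniform, by Assumption~\ref{as:indep}. So $\bg_j$ has conditional mean $\nabla F(\bX_s)$ and conditional variance at most $G^2/b_j$. Jensen's inequality gives $\E\|\nabla F(\bX_s)-\bg_j\|\le G\,\E[b_j^{-1/2}]$.

Multiply \eqref{eq:step} by $A_j$, take expectations, and insert these two bounds:
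\begin{equation}\label{eq:inc}
A_j\E[h_j]-A_{j-1}\E[h_{j-1}]\le\frac{j}{j+1}(2\tau+2)LD^2+jGD\,\E[b_j^{-1/2}].
\end{equation}

\subsection{Convergence of SFW-asyn}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:params}, the right side of \eqref{eq:inc} equals $\frac{j}{j+1}(2\tau+2+\tau\rho_j)LD^2$. Sum over $j\le k$, use $A_0=0$ and $\frac{j}{j+1}\le\frac{k+1}{k+2}$, and divide by $A_k$:
\begin{equation}\label{eq:sum}
\E[h_k]\le\Big(4\tau+4+\frac{2\tau}{k}\sum_{j=1}^k\rho_j\Big)\frac{LD^2}{k+2}.
\end{equation}

(a) Here $\rho_j\le4$, so \eqref{eq:sum} gives \eqref{eq:target}.

(b) Here $\sqrt{m_j/b_j}\le\frac{j+1}{s_j+1}\le1+\frac{\tau+1}{s_j+1}$. Thus $\rho_j\le\tau+2$ always, and $\rho_j\le2$ for $j>2\tau$, since then $s_j\ge\tau$. Hence $\sum_{j\le k}\rho_j\le2k+2\tau^2$, and \eqref{eq:sum} gives \eqref{eq:worker}.

(c) Fix $k\ge2\tau$ and put $B=\frac{k+1}{k+2}(6\tau+2)LD^2$. The bound \eqref{eq:target} at $2\tau$ implies $A_{2\tau}\E[h_{2\tau}]\le2\tau B$. For $2\tau<j\le k$, the increment \eqref{eq:inc} is at most $B$, because $\rho_j\le2$. So $A_k\E[h_k]\le kB$, which is \eqref{eq:target}. Finally, if $\nabla F(\bX^*)=0$, then every iterate satisfies
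\[
h_k\le\langle\nabla F(\bX_k)-\nabla F(\bX^*),\bX_k-\bX^*\rangle\le LD^2 .
\]
This gives \eqref{eq:target} for $k\le2\tau$, and hence for all $k$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $1\times1$ matrices and $\theta=1$, so that $\Omega=[-1,1]$ and $D=2$. Let half of the functions $f_i$ equal $x^2/2+3\tau x$, and let the other half equal $x^2/2-\tau x$. Then
\[
F(x)=\frac{x^2}{2}+\tau x,\qquad L=1,\qquad G=2\tau,\qquad m_i=(i+1)^2 .
\]
The minimizer is $-1$, and on $\Omega$,
\[
F(x)-F^*=(x+1)\Big(\tau+\frac{x-1}{2}\Big)\ge(\tau-1)(x+1).
\]

Let $\tau+1$ workers start from any $x_0\in\Omega$ and report in cyclic order. Every update is accepted, with $s_j=\max\{0,j-\tau-1\}$. The schedule is deterministic, so all independence hypotheses hold.

Each of the first $\tau+1$ updates uses $m_0=1$ sample at $x_0$. Its gradient is $x_0+3\tau>0$ or $x_0-\tau<0$, with equal probability. The linear minimizer $u_j$ is therefore uniform on $\{-1,1\}$, and $\E[u_j+1]=1$. All later updates have $u_j+1\ge0$. By \eqref{eq:avg}, $A_k(x_k+1)=\sum_{j\le k}j(u_j+1)$. Thus, for $k>\tau\ge2$,
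\[
\E[h_k]\ge(\tau-1)\frac{A_{\tau+1}}{A_k}
=\frac{(\tau-1)(\tau+1)(\tau+2)}{k(k+1)}\ge\frac{\tau^3}{k(k+1)} .
\]
As $LD^2=4$, this is the stated lower bound. If $\tau<k\le\tau^2/50$, then $\tau>50$, and
\[
\E[h_k]\ge\frac{50\tau}{k+1}>\frac{48\tau+16}{k+2}=\frac{4(3\tau+1)LD^2}{k+2}.\qedhere
\]
\end{proof}

For example, with $\tau=200$ and $k=T=401$, the expected error exceeds $49$, while the right side of \eqref{eq:target} is below $24$.

\subsection{Convergence with constant batch size}\label{app:const}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Inequality \eqref{eq:inc} holds for every $\tau\ge0$ and all batch sizes. Its last term is now at most $jGD/\sqrt b$. Sum over $j\le k$, use $\frac{j}{j+1}\le\frac{k+1}{k+2}$ and $\sum_{j\le k}j=A_k$, and divide by $A_k$.
\end{proof}

\end{document}
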